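\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Universal generators for the constructive Farkas lemma:\\ a characterisation via countably generated cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

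\begin{abstract}
The constructive Farkas lemma of Pouchol, Tr\'elat and Zhang solves $Ax=b$ in a convex cone $P$ by minimising an unconstrained dual functional, built from a bounded closed convex set that generates $P$. A minimiser need not exist. We ask when the generator can be chosen once and for all, so that a minimiser exists for every bounded operator $A$ and every $b\in A(P)$. We prove that this is possible exactly when $P$ is the conic hull of a countable set. The dual functional can then be made differentiable. For other finite-dimensional cones, one generator can handle any countable family of faces, and none can handle uncountably many exposed faces. Thus one generator of the semidefinite cone works for all systems with rational data, while every generator fails on some system of two real equations. We also treat operators with closed range in infinite dimension, and we determine the barrier cones of convex sets without asymptotes.
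\end{abstract}

\tableofcontents

\section{Introduction and main results}

Let $P$ be a cone in a real Hilbert space $X$. In this article, cones are convex and contain $0$, but need not be closed. A \textbf{system} is a pair $(A,b)$, where $A\in\mathcal L(X,Y)$ for some real Hilbert space $Y$ and $b\in A(P)$. Its solutions are the vectors $x$ such that
\begin{equation}\label{problem}
Ax=b,\qquad x\in P.
\end{equation}

A \textbf{generator} of $P$ is a bounded closed convex set $K\ni0$ with $\cone(K)=P$. Denote its support function by $\sigma_K$ and its gauge by $j_K$. Pouchol, Tr\'elat and Zhang~\cite{PTZ} solve \eqref{problem} through the dual problem
\begin{equation}\tag{$\mathcal D$}\label{dual}
\inf_{y\in Y}J(y),\qquad J(y):=\tfrac12\sigma_K^2(A^*y)-\scl by .
\end{equation}
The generator is a free parameter of their method, and one would like to fix it before seeing the system.

\begin{definition}
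A generator $K$ \textbf{resolves} the system $(A,b)$ if \eqref{dual} has a minimiser. It is \textbf{universal} if it resolves every system.
\end{definition}

Our question is the following: \emph{which cones have a universal generator?}

\subsection{Dual attainment in the constructive Farkas lemma}

Dual minimisers matter because of the next result.

\begin{theorem}[{\cite[Theorem 1.5(ii)]{PTZ}}]
Let $K$ be a generator of $P$ and $(A,b)$ a system. Then $\frac12j_K^2$ has a minimiser $x^\star$ among the solutions of \eqref{problem}. If $J$ has a minimiser $y^\star$, then
\[
x^\star\in\sigma_K(A^*y^\star)\,\partial\sigma_K(A^*y^\star).
\]
\end{theorem}

For a closed cone, the generator used in \cite{PTZ} is $P\cap\overline{B(0,1)}$. It can fail for a circular cone in $\R^3$ \cite[Section 4.4]{PTZ}. It succeeds if $A$ has closed range and $P+\R x$ is closed for all $x\in P$ \cite[Proposition 4.2]{PTZ}, so it is universal for finitely generated cones. Section 1.5 of \cite{PTZ} suggests looking for an optimal generator, and leaves the meaning of optimality open.

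One might expect universality to force a closed cone to be polyhedral. This is what happens if one requires all its projections to be closed~\cite{Mirkil}, or all feasible linear programs over it to have no duality gap~\cite{SN}. We shall see that the dividing line here is countability rather than finiteness.

\subsection{Main contributions}

Our results can be summarised in four points.
\begin{itemize}
\item We characterise the cones that have a universal generator, in any Hilbert space and with no closedness assumption.
\item In finite dimension, we determine the families of exposed faces that a single generator can handle.
\item For operators with closed range, we give a necessary condition and a sufficient one, which agree for facially exposed cones.
\item We show that the obstruction affects all coercive convex costs, and we characterise the barrier cones of convex sets without asymptotes.
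\end{itemize}

\paragraph{Algorithmic viewpoint.}
Call a generator \textbf{regular} if $\sigma_K$ is $C^\infty$ outside the polar cone $P^\circ$. Then $\frac12\sigma_K^2$ is $C^1$ on $X$, its gradient $R$ takes values in $P$, and the non-degeneracy hypothesis (H) of \cite{PTZ} holds for every $A$. All the generators we construct are regular. A regular universal generator thus provides one map $R:X\to P$ such that, for all $A$ and $b$,
\[
b\in A(P)\quad\iff\quad \exists y\in Y,\ AR(A^*y)=b .
\]

\paragraph{Related literature.}
Dual attainment without a qualification condition is usually obtained by facial reduction~\cite{BW,Scott} or by an extended dual~\cite{Ramana}. The first replaces $P$ by a face that depends on the system, and the second adds variables and constraints. Here the dual remains \eqref{dual}, with a fixed $K$, and facial reduction appears only in the proofs.

Our construction borrows two devices from renorming theory: slightly inflated nets, and locally finite sums of smooth convex functions~\cite{Hajek,DFH}. Lemma~\ref{dense} is a category argument in the spirit of Fonf's work on boundaries of Banach spaces~\cite{Fonf}. Convex sets with countably many faces were studied by Csisz\'ar and Mat\'u\v s~\cite{CM} as convex cores of measures, and we claim no novelty for the equivalence of (iii) and (iv) in Theorem~\ref{main}.

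\subsection{Universal generators: necessary and sufficient conditions}

\subsubsection{Arbitrary operators}

We say that $P$ is \textbf{countably generated} if it is the set of finite nonnegative combinations of the elements of a countable set. Finite sets count as countable.

\begin{theorem}\label{main}
Let $P\subset X$ be a cone that has a generator. The following are equivalent:
\begin{itemize}
\item[(i)] $P$ has a universal generator;
\item[(ii)] $P$ has a regular universal generator;
\item[(iii)] $P$ is countably generated;
\item[(iv)] $P$ is finite-dimensional and has countably many faces.
\end{itemize}
\end{theorem}

\begin{remark}
The choice of generator matters even for closed cones. The closed nonpolyhedral cone
\[
P=\cone\big(\{(1,0,0)\}\cup\{(1,n^{-1},n^{-2}),\ n\ge1\}\big)
\]
has a universal generator. However, $P\cap\overline{B(0,1)}$ does not resolve the system $x_1+x_2=1$, $x_3=0$, whose only solution is $(1,0,0)$. Indeed, by \cite[Theorem 1.4]{PTZ}, this solution would be the projection onto $P$ of some $A^*y=(y_1,y_1,y_2)$. This forces $y_1=1$ and $(0,1,y_2)\in P^\circ$, that is, $y_2\le-n$ for all $n$.
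\end{remark}

\subsubsection{Prescribed faces}

The \textbf{minimal face} of a system is the smallest face of $P$ containing all its solutions. The next theorem measures how close to universal a generator can be.

\begin{theorem}\label{faces}
Let $X$ be finite-dimensional and let $K_0$ be any generator of $P$.
\begin{itemize}
\item[(i)] Let $\mathcal F$ be a countable family of faces of $P$ and $\eta>0$. There is a regular generator $K$, with $K_0\subset K\subset(1+\eta)K_0$, that resolves every system whose minimal face belongs to $\mathcal F$.
\item[(ii)] All but countably many exposed faces of $P$ are the minimal face of some system with $Y=\R^2$ that $K_0$ does not resolve.
\end{itemize}
\end{theorem}

The cones in the next statement have uncountably many exposed rays, whereas there are only countably many systems with rational data.

\begin{corollary}
Let $P$ be the cone of positive semidefinite $n\times n$ matrices, $n\ge2$, or the Lorentz cone in $\R^n$, $n\ge3$. One regular generator of $P$ resolves all systems of finitely many equations in which $A$ and $b$ have rational entries. No generator resolves all systems of two equations with real entries.
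\end{corollary}

By contrast, the subcone $\cone\{zz^{\mathsf T},\ z\in\mathbb Z^n\}$, which contains all positive definite matrices, has a universal generator.

\subsubsection{Operators with closed range}

Infinite-dimensional cones become possible if we only consider operators with closed range. A face is \textbf{finitely exposed} if it is reached from $P$ by passing finitely many times to an exposed face of the current face. We say that a family of faces satisfies \textbf{(F)} if it is countable, and each of its members has nonempty relative interior and spans a subspace of finite dimension or finite codimension in $X$.

\begin{theorem}\label{closedrange}
Let $X$ be separable and let $P\subset X$ be a cone that has a generator.
\begin{itemize}
\item[(i)] If the faces of $P$ satisfy {\rm(F)}, then some regular generator resolves all systems in which $A$ has closed range.
\item[(ii)] If some generator resolves all these systems, then the finitely exposed faces of $P$ satisfy {\rm(F)}.
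\end{itemize}
In particular, {\rm(F)} is necessary and sufficient when every face is finitely exposed.
\end{theorem}

For instance, (i) applies to $\{(t,x)\in\R\times\ell^2,\ \sup_n|x_n|\le t\}$, whose nonzero faces are defined by finitely many active constraints.

\subsection{Remarks and perspectives}

\paragraph{Other costs.}
Replacing $\frac12j_K^2$ by another convex cost with domain $P$ and bounded sublevel sets does not enlarge the class of cones in Theorem~\ref{main}; see Proposition~\ref{costs}.

\paragraph{Sets without asymptotes.}
In finite dimension, a generator is universal exactly when its polar set has no flat asymptote in the sense of Klee~\cite{Klee}. This leads to Corollary~\ref{barrier}.

\paragraph{What remains open.}
Theorem~\ref{closedrange} is not a full characterisation when some faces are not finitely exposed. Nor do we characterise the infinite-dimensional cones for which one generator resolves all systems of finitely many equations. Remark~\ref{Ltwo} shows that the nonnegative cone of $L^2(0,1)$ is not among them.

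\section{Mathematical framework}

\subsection{Notations}

For a set $C$, we write $\sigma_C(v)=\sup_{x\in C}\scl vx$ and $j_C(x)=\inf\{t>0,\ x\in tC\}$. If $C$ is closed, convex and contains $0$, the bipolar theorem gives
\begin{equation}\label{bipolar}
j_C(x)=\sup\{\scl vx,\ \sigma_C(v)\le1\},\qquad C=\{j_C\le1\}.
\end{equation}
We denote by $\Pi_M$ the orthogonal projection onto a closed subspace $M$. We shall use the fact that a lower semicontinuous convex function on a Hilbert space is continuous on the interior of its domain.

A \textbf{face} of $P$ is a cone $F\subset P$ such that $x,x'\in P$ and $x+x'\in F$ imply $x,x'\in F$. It satisfies $F=P\cap\Span F$. Intersections of faces, and faces of faces, are faces. The \textbf{exposed faces} are the sets $P\cap w^\perp$, where $w$ lies in $P^\circ=\{w,\ \sigma_P(w)\le0\}$.

The \textbf{relative interior} $\ri Q$ of a cone $Q$ is its interior in $\overline{\Span Q}$. If it is nonempty, $\Span Q$ is closed. The standard facts we need about these notions are in Appendix~\ref{appendix}.

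\subsection{A criterion for dual attainment}

Let $K$ be a generator of $P$. It is weakly compact, so $A(K)$ is a generator of $A(P)$.

\begin{lemma}\label{criterion}
The generator $K$ resolves $(A,b)$ if and only if the supremum
\begin{equation}\label{sup}
j_{A(K)}(b)=\sup\{\scl by,\ \sigma_K(A^*y)\le1\}
\end{equation}
is attained.
\end{lemma}

\begin{proof}
The equality is \eqref{bipolar}. If $b=0$, both problems are solved by $y=0$. Otherwise $c:=j_{A(K)}(b)\in(0,\infty)$, and
\[
J(y)+\tfrac12c^2=\tfrac12\big(\sigma_K(A^*y)-c\big)^2+\big(c\,\sigma_K(A^*y)-\scl by\big).
\]
Both terms on the right are nonnegative, since $b\in cA(K)$. If $(y_n)$ is maximising in \eqref{sup}, then $J(cy_n)\le\frac12c^2-c\scl b{y_n}\to-\frac12c^2$. Hence $y$ minimises $J$ exactly when both terms vanish, that is, when $y/c$ attains \eqref{sup}.
\end{proof}

\begin{lemma}\label{restriction}
Let $M\subset X$ be a closed subspace. If $K$ is universal, so is the generator $K\cap M$ of $P\cap M$ in the Hilbert space $M$. The same holds if only operators with closed range are considered.
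\end{lemma}

\begin{proof}
Let $A\in\mathcal L(M,Y)$ and $b\in A(P\cap M)$. The operator $\tilde Ax=(A\Pi_Mx,\Pi_{M^\perp}x)$ has range $\ran(A)\times M^\perp$. For $t>0$, we have $(b,0)\in t\tilde A(K)$ if and only if $b\in tA(K\cap M)$. The two suprema \eqref{sup} are therefore equal. If $(y,z)$ attains the one for $\tilde A$, then $\sigma_{K\cap M}(A^*y)\le1$, so $y$ attains the one for $A$.
\end{proof}

\section{Proofs}

\paragraph{Outline of the proofs.}
Section~\ref{sec-construction} builds generators for which a dual solution on the minimal face can be lifted to the whole cone. Section~\ref{sec-counting} shows that any generator contains a countable set which determines all the exposed faces where such a lifting is possible. Section~\ref{sec-infinite} gives the obstructions specific to infinite dimension. The three theorems are deduced in Section~\ref{sec-conclusion}.

\subsection{Construction of generators}\label{sec-construction}

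In this subsection, $K_0$ is a generator of $P$, and every face of $P$ is assumed to have nonempty relative interior. By Lemma~\ref{ri}, these relative interiors partition $P$.

\subsubsection{A locally finite sum}

A \textbf{cell} is a closed ball of $\Span F$, possibly of radius $0$, contained in $\ri F$, for some face $F$. Every singleton of $P$ is a cell. By Lemma~\ref{ri}(ii), \emph{a face that meets a cell contains it}.

The data of the construction are:
\begin{itemize}
\item a number $\theta\in\{0,1\}$, the value $1$ being allowed only if $X$ is finite-dimensional;
\item numbers $\e_k\in(0,1]$ tending to $0$;
\item cells $B_k\subset(\theta+\e_k)K_0$.
\end{itemize}
Fix a convex nondecreasing $C^\infty$ function $\varphi$ on $\R$ that vanishes on $(-\infty,0]$ and satisfies $\varphi(1)=1$. For each face $G$, define the convex lower semicontinuous function
\[
\Phi_G(v):=\sum_{k:\,B_k\subset G}\varphi\Big(\frac{2(\sigma_{B_k}(v)-1)}{\e_k}\Big)\in[0,+\infty],
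\]
and set
\[
W:=\{\Phi_P\le1\},\qquad K:=\{x\in X,\ \sigma_W(x)\le1\}.
\]
The set $W$ is closed and convex, and contains $\{(\theta+\max_k\e_k)\sigma_{K_0}\le1\}$. Hence
\begin{equation}\label{upper}
W=\{\sigma_K\le1\},\qquad K\subset(\theta+\max_k\e_k)K_0 .
\end{equation}
Since $\varphi>1$ on $(1,\infty)$,
\begin{equation}\label{cellbound}
\Phi_G(v)\le1,\quad B_k\subset G\quad\implies\quad\sigma_{B_k}(v)\le1+\e_k/2 .
\end{equation}
Finally, $\sigma_{B_k}\le(\theta+\e_k)\sigma_{K_0\cap G}$ whenever $B_k\subset G$. As $\e_k\to0$, this gives
\begin{equation}\label{finite}
\theta\sigma_{K_0\cap G}(v)<1\ \implies\ \text{all but finitely many terms of $\Phi_G$ vanish on a neighbourhood of $v$.}
\end{equation}

We say that a face $F$ is \textbf{covered} if
\begin{itemize}
\item[(C1)] $\ri F\subset\cone\big(\bigcup_{B_k\subset F}B_k\big)$;
\item[(C2)] $\Phi_F(v)\le1$ implies $\theta\sigma_{K_0\cap F}(v)<1$.
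\end{itemize}

\begin{lemma}\label{regular}
If $P$ is covered, then $\sigma_K$ is $C^\infty$ on $\{\sigma_K>0\}$.
\end{lemma}

\begin{proof}
If $B_k$ has centre $c_k$ and radius $r_k$ in the subspace $E_k$, then $\sigma_{B_k}(v)=\scl{c_k}v+r_k\|\Pi_{E_k}v\|$. This function is smooth outside $E_k^\perp$ and zero on $E_k^\perp$, so each term of $\Phi_P$ is smooth on $X$. By (C2) and \eqref{finite}, $\Phi_P$ is smooth on a neighbourhood of $W$.

Let $s=\sigma_K(v)>0$. Then $u=v/s$ is a boundary point of $W$, so $\Phi_P(v/s)=1$. By convexity, $\scl{\nabla\Phi_P(u)}u\ge\Phi_P(u)-\Phi_P(0)=1$. The implicit function theorem, applied to $\Phi_P(v/s)=1$, concludes the proof.
\end{proof}

\subsubsection{Lifting a dual solution from the minimal face}

\begin{proposition}\label{lifting}
Let $(A,b)$ be a system such that $A(\Span G)$ is closed for every face $G$. If its minimal face $F$ is covered, then $\sup\{\scl by,\ A^*y\in W\}$ is attained.
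\end{proposition}

\begin{proof}
\emph{Step 1: facial reduction.} We define a decreasing family of faces $G_\alpha$, indexed by ordinals, each containing all solutions. Let $G_0=P$. By Lemma~\ref{ri}(iii), $\ri A(G_\alpha)=A(\ri G_\alpha)\neq\emptyset$. If $b$ lies in this set, we stop. Otherwise, Lemma~\ref{ri}(i) gives $z_\alpha\in A(G_\alpha)^\circ$, orthogonal to $b$ but not to $A(G_\alpha)$, and we set
\[
G_{\alpha+1}:=G_\alpha\cap(A^*z_\alpha)^\perp\subsetneq G_\alpha .
\]
At limit ordinals we take intersections. The process stops at some ordinal $\gamma$, which is finite if $P$ is finite-dimensional. Some solution then lies in $\ri G_\gamma$, so $G_\gamma=F$ by Lemma~\ref{ri}(ii). Put $Z:=A(\Span F)$, and note that $b\in Z$ and every $z_\alpha$ lies in $Z^\perp$.

\emph{Step 2: the problem on $F$.} Consider the closed convex set $S:=\{y\in Z,\ \Phi_F(A^*y)\le1\}$, which contains $0$. By \eqref{cellbound} and (C1), $\sigma_S$ is finite on $A(\ri F)$, a neighbourhood of $b$ in $Z$. It is therefore bounded above on a ball of $Z$ around $b$: there are $\rho,C>0$ such that
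\[
\forall y\in S,\qquad\scl by+\rho\|y\|\le C .
\]
Maximising sequences of $\scl b\cdot$ in $S$ are thus bounded, and weak compactness gives a maximiser $y_0$. Both $\scl by$ and $\Phi_F(A^*y)$ depend only on $\Pi_Zy$, and $\Phi_F\le\Phi_P$. Hence $\scl by\le\scl b{y_0}$ whenever $A^*y\in W$. It remains to find $y\in y_0+Z^\perp$ with $A^*y\in W$.

\emph{Step 3: lifting.} Call $\alpha\le\gamma$ admissible if there is $y\in y_0+Z^\perp$ such that $v=A^*y$ satisfies
\[
\Phi_{G_\alpha}(v)\le1,\qquad\theta\sigma_{K_0\cap G_\alpha}(v)<1 .
\]
By (C2), $\gamma$ is admissible. Let $\alpha$ be the least admissible ordinal, with corresponding $y$ and $v$. We show that $\alpha=0$.

Suppose that $\alpha=\beta+1$, and put $w=A^*z_\beta$. On $G_\beta$, the function $\scl w\cdot$ is nonpositive and vanishes exactly on $G_\alpha$. We first claim that
\begin{equation}\label{strict}
\theta\sigma_{K_0\cap G_\beta}(v+tw)<1\qquad\text{for all large }t .
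\end{equation}
Only $\theta=1$ needs a proof. In that case $K_0\cap G_\beta=K_0\cap\Span G_\beta$ is compact. Its compact subset where $\scl v\cdot\ge1$ misses $G_\alpha$, so $\scl w\cdot$ is bounded above there by a negative constant. Hence $\scl{v+tw}\cdot<1$ on $K_0\cap G_\beta$ for large $t$, which proves \eqref{strict}.

Each term of $\Phi_{G_\beta}(v+tw)$ is nonincreasing in $t$. By \eqref{strict} and \eqref{finite}, the terms outside a fixed finite set vanish for all large $t$. The terms with $B_k\subset G_\alpha$ do not depend on $t$. Any other cell $B_k\subset G_\beta$ misses $G_\alpha$, so $\sigma_{B_k}(w)<0$ by weak compactness, and its term vanishes for large $t$. Therefore $\Phi_{G_\beta}(v+tw)=\Phi_{G_\alpha}(v)\le1$ for large $t$. The vector $y+tz_\beta$ shows that $\beta$ is admissible, a contradiction.

Suppose now that $\alpha$ is a nonzero limit ordinal. Then $X$ is infinite-dimensional and $\theta=0$. By \eqref{finite}, only finitely many cells contribute to $\Phi_P(v)$. Those not contained in $G_\alpha=\bigcap_{\beta<\alpha}G_\beta$ all fail to be contained in some one $G_\beta$ with $\beta<\alpha$. Then $\Phi_{G_\beta}(v)=\Phi_{G_\alpha}(v)$, and $\beta$ is admissible, again a contradiction.
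\end{proof}

\subsubsection{Two choices of cells}

\begin{proposition}\label{allfaces}
Assume that $P$ is separable, has a generator $K_0$, and has countably many faces, all with nonempty relative interior. Then some regular generator resolves every system such that $A(\Span G)$ is closed for all faces $G$.
\end{proposition}

\begin{proof}
For each face $F$, the restriction of $j_{K_0}$ to $\ri F$ is continuous. By separability, $\ri F$ is a countable union of cells on which $j_{K_0}$ is bounded. List the cells obtained from all faces in one sequence, and multiply the $k$-th by a positive number to obtain a cell $B_k\subset\frac1kK_0$. Take $\theta=0$ and $\e_k=1/k$. Every face is then covered.

We have $K\subset K_0$ by \eqref{upper}, and $B_k\subset2K$ by \eqref{cellbound}. Each point of $P$ is a positive multiple of a point of some $B_k$, so $K$ generates $P$. We conclude by Lemma~\ref{regular}, Proposition~\ref{lifting} and Lemma~\ref{criterion}.
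\end{proof}

\begin{proposition}\label{somefaces}
Theorem~\ref{faces}(i) holds.
\end{proposition}

\begin{proof}
We may assume $\eta\le1$. Write $\mathcal F\cup\{P\}=\{F_1,F_2,\dots\}$ and take $\theta=1$. For $m\ge i$, choose a finite $m^{-2}$-net $N_{i,m}$ in $K_0\cap F_i$. To each $x\in N_{i,m}$ associate the cell $\{(1+\e)x\}$, with parameter $\e=\eta/m$. There are finitely many cells for each $m$, so they can be listed with $\e_k\to0$.

The cells contained in $F_i$ generate a dense convex subset of $F_i$, which gives (C1) since $X$ is finite-dimensional. If $\Phi_{F_i}(v)\le1$ and $x\in N_{i,m}$, then \eqref{cellbound} gives $\scl vx\le\frac{1+\e/2}{1+\e}\le1-\frac\e4$. Hence
\[
\sigma_{K_0\cap F_i}(v)\le1-\frac{\eta}{4m}+\frac{\|v\|}{m^2}<1\qquad\text{for large }m,
\]
which is (C2). In particular $W\subset\{\sigma_{K_0}\le1\}$, so $K_0\subset K$. Moreover $K\subset(1+\eta)K_0$ by \eqref{upper}. We conclude as in the previous proof.
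\end{proof}

\subsection{Counting the exposed faces}\label{sec-counting}

Let $X$ be separable and let $K$ be any generator of $P$. Consider an exposed face $F=P\cap w^\perp$, with $w\in P^\circ$. For each $v$ with $\sigma_{K\cap F}(v)>0$, the equations
\begin{equation}\label{two}
\scl vx=1,\qquad\scl wx=0
\end{equation}
form a system. Its minimal face is $F$: all solutions lie in $F$, and if $x_0$ is one of them and $x\in F$, then $x+tx_0$ is a positive multiple of a solution for large $t$. We call $F$ \textbf{good} if, for some $w$ exposing it, $K$ resolves all the systems \eqref{two}.

\begin{proposition}\label{countable}
There is a countable set $D\subset K$ such that $K\cap F=\cconv(D\cap F)$ for every good face $F$. Consequently, only countably many good faces have nonempty relative interior.
\end{proposition}

\begin{proof}
Let $(u_k)$ be dense in $X$, choose $a_k\in K$ with $\scl{u_k}{a_k}=\sigma_K(u_k)$, and put $D:=\{0\}\cup\{a_k,\ k\ge1\}$. Let $F=P\cap w^\perp$ be good, and write $s:=\sigma_{K\cap F}$.

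Let $s(v)>0$. For the system \eqref{two}, the gauge in \eqref{sup} equals $1/s(v)$. By Lemma~\ref{criterion}, there is $\mu\in\R$ with $\sigma_K(v/s(v)+\mu w)\le1$. The function $t\mapsto\sigma_K(v+tw)$ is nonincreasing and bounded below by $s(v)$, so it equals $s(v)$ for large $t$. Thus $\{s>0\}$ is covered by the closed sets
\[
\Omega_m:=\{v\in X,\ \sigma_K(v+mw)=s(v)\},\qquad m\in\mathbb N .
\]

Suppose that $\cconv(D\cap F)\neq K\cap F$. By separation, $U:=\{\sigma_{D\cap F}<s\}$ is a nonempty open subset of $\{s>0\}$. By Baire's theorem, some $U\cap\Omega_m$ has nonempty interior. We can therefore write some $u_k$ as $v+(m+1)w$ with $v\in U\cap\Omega_m$. Then
\[
s(v)\le\sigma_K(u_k)=\scl{v+mw}{a_k}+\scl w{a_k}\le s(v)+\scl w{a_k}\le s(v).
\]
It follows that $\scl w{a_k}=0$, so $a_k\in D\cap F$, and that $\scl v{a_k}=s(v)$. This contradicts $v\in U$.

Finally, if $F$ is good and $\ri F\ne\emptyset$, then $\ri F$ contains a rational linear combination of elements of $D$. There are countably many such combinations, and distinct faces have disjoint relative interiors by Lemma~\ref{ri}(ii).
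\end{proof}

\begin{remark}\label{Ltwo}
Let $P$ be the nonnegative cone of $L^2(0,1)$. Choose a set $S$ of measure at most $\frac12$ that meets $\{a>0\}$ in positive measure for every $a\in D\setminus\{0\}$. The nonzero face $F$ exposed by $-\mathbf 1_S$ satisfies $D\cap F=\{0\}$, so it is not good. Hence every generator of $P$ fails on a system of two equations.
\end{remark}

\subsection{Obstructions in infinite dimension}\label{sec-infinite}

\begin{lemma}\label{dense}
Let $K$ be a generator of $P$, and assume that $Z:=\overline{A(P)}$ is a linear subspace. If $K$ resolves $(A,b)$ for every $b\in A(P)$, then $A(P)=Z$.
\end{lemma}

\begin{proof}
Put $C:=A(K)$ and $S:=\{y\in Z,\ \sigma_C(y)\le1\}$, so that $j_C=\sigma_S$ on $Z$. It suffices to prove that $S$ is bounded. Suppose that $y_n\in S$ and $\|y_n\|\to\infty$, and let $u_n=y_n/\|y_n\|$. Every weak cluster point of $(u_n)$ lies in $Z\cap A(P)^\circ=\{0\}$, so $u_n\rightharpoonup0$.

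The support function $p_k$ of $S\cap\overline{B(0,k)}$ is $k$-Lipschitz, and $p_k\le j_C$. By Lemma~\ref{criterion}, the closed sets $\{b\in C,\ j_C(b)\le p_k(b)\}$ cover $C$. Baire's theorem gives $k$, $b_0\in C$ and $r>0$ such that
\[
j_C=p_k\quad\text{on }C\cap B(b_0,r).
\]
After moving $b_0$ slightly towards $0$ and decreasing $r$, we may assume that $j_C(b_0)+kr<1$.

By density, choose $q_n\in A(P)$ with $\|q_n-\frac r2u_n\|<\frac r4$. Then $\|q_n\|<r$ and
\[
j_C(b_0+q_n)\ge\scl{y_n}{b_0+q_n}\ge\|y_n\|\big(\scl{u_n}{b_0}+\tfrac r4\big)\longrightarrow+\infty .
\]
The function $t\mapsto j_C(b_0+tq_n)$ is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. For large $n$, it takes the value $1$ at some $t$. The point $b=b_0+tq_n$ lies in $C\cap B(b_0,r)$, so $1=p_k(b)\le j_C(b_0)+kr<1$, which is absurd.
\end{proof}

\begin{proposition}\label{dimension}
Let $X$ be separable, let $K$ be a generator of $P$, and put $E:=\overline{\Span P}$.
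\begin{itemize}
\item[(i)] If $K$ is universal, then $E$ is finite-dimensional.
\item[(ii)] If $K$ resolves all systems with closed range, then $\ri P\neq\emptyset$, and $E$ has finite dimension or finite codimension.
\end{itemize}
\end{proposition}

\begin{proof}
Let $(x_n)_{n\ge1}$ be dense in $K$, and put $e:=\sum_n2^{-n}x_n\in K$. Suppose that $Ae=0$ and $y\in A(P)^\circ$. The numbers $2^{-n}\scl{A^*y}{x_n}$ are nonpositive and sum to $0$, so they all vanish and $y\perp A(E)$. Hence $\overline{A(P)}=\overline{A(E)}$. By Lemma~\ref{dense},
\begin{equation}\label{closedimage}
Ae=0\ \text{ and $K$ resolves $(A,b)$ for all $b\in A(P)$}\quad\implies\quad A(P)=A(E)=\overline{A(E)} .
\end{equation}

If $E$ is infinite-dimensional, choose an orthonormal sequence $(f_n)$ in $E\cap e^\perp$. The operator $Ax=(\scl x{f_n}/n)_{n\ge1}$, with values in $\ell^2$, vanishes at $e$, and $A(E)$ is not closed. This proves (i). If $E^\perp$ also contains an orthonormal sequence $(g_n)$, the same properties hold for the surjective operator $Ax=(\scl x{g_n+f_n/n})_{n\ge1}$. This proves the second claim of (ii).

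Finally, \eqref{closedimage} applied to $A=\Pi_{e^\perp}$ gives $E=P+\R e$. If $h=p+\lambda e$ with $p\in P$, then $\frac12e+th=tp+(\frac12+t\lambda)e$ lies in $K$ for small $t>0$. The closed convex set $K-\frac12e$ is thus absorbing in $E$. By Baire's theorem it is a neighbourhood of $0$ in $E$, so $\ri P\ne\emptyset$.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec-conclusion}

\begin{proof}[Proof of Theorem~\ref{faces}]
Part (i) is Proposition~\ref{somefaces}. In finite dimension all faces have nonempty relative interior, so (ii) follows from Proposition~\ref{countable} applied to $K_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{closedrange}]
(i) Let $A$ have closed range, and let $E$ be a closed subspace of finite dimension or finite codimension. Then $E+\ker A$ is closed, and so is $A(E)$, because $A$ induces an isomorphism from $X/\ker A$ onto $\ran A$. Proposition~\ref{allfaces} therefore applies.

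(ii) Let $K$ resolve all systems with closed range. A finitely exposed face has the form $G=P\cap M$, with $M$ closed and of finite codimension. By Lemma~\ref{restriction} and Proposition~\ref{dimension}(ii), $\ri G\ne\emptyset$, and $\Span G$ has finite dimension or finite codimension in $M$, hence in $X$.

The exposed faces of $G$ are again finitely exposed, so they have nonempty relative interior. They are good for $K\cap M$, since operators of finite rank have closed range. By Proposition~\ref{countable}, there are countably many of them. Induction on the number of exposing steps completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The equivalence of (iii) and (iv) is Lemma~\ref{generated}. Proposition~\ref{allfaces} gives (iv)$\implies$(ii), because finite-dimensional subspaces have closed images. Clearly (ii)$\implies$(i).

Assume (i). If $P$ contained a linearly independent sequence, Lemma~\ref{restriction}, applied to its closed span, would contradict Proposition~\ref{dimension}(i). So $P$ is finite-dimensional, and by Lemma~\ref{restriction} we may take $X=\Span P$. Every face is then finitely exposed by Lemma~\ref{ri}(iv), and Theorem~\ref{closedrange}(ii) gives (iv).
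\end{proof}

\section{General costs and convex sets without asymptotes}

\subsection{Lagrange multipliers for other costs}

\begin{proposition}\label{costs}
Let $f:X\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with domain $P$ and bounded sublevel sets. Assume that every system $(A,b)$ has a Lagrange multiplier, that is, a vector $y$ such that
\[
\forall x\in X,\qquad f(x)-\scl y{Ax-b}\ge\inf_{Ax'=b}f(x').
\]
Then $K:=\{f\le f(0)+1\}$ is a universal generator of $P$. In particular, $P$ is finite-dimensional and countably generated.
\end{proposition}

\begin{proof}
Put $c=f(0)+1$. By convexity, $K$ contains a positive multiple of each point of $P$, so it is a generator. Let $(A,b)$ be a system with $b\ne0$. Attainment in \eqref{sup} is invariant under positive scaling of $b$, so we may assume $j_{A(K)}(b)=1$.

Then $\inf_{Ax=b}f(x)=c$. Indeed $b\in A(K)$, and a solution $x$ with $f(x)<c$ would satisfy $tx\in K$ for some $t>1$, giving $j_{A(K)}(b)<1$. A multiplier therefore satisfies $\scl y{Ax-b}\le f(x)-c$ for all $x$. Taking $x\in K$ gives $\sigma_K(A^*y)\le\scl by$, and taking $x=0$ gives $\scl by\ge1$. Hence $y/\scl by$ attains \eqref{sup}.
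\end{proof}

\subsection{Barrier cones}

A \textbf{flat asymptote} of a nonempty closed convex set $W\subset\R^n$ is an affine subspace that is disjoint from $W$ and at distance $0$ from it. The set $W$ has no flat asymptote if and only if all its linear images are closed; see \cite{Klee} and \cite[Theorem 1]{MNS}.

The \textbf{barrier cone} of $W$ is $\{\sigma_W<+\infty\}$. Barrier cones of general convex sets were characterised in \cite{ST}. When $W$ is the sum of a compact set and a closed cone, it has no flat asymptote exactly when that cone is polyhedral \cite[Theorem 2]{MNS}. The next result needs no such decomposition.

\begin{corollary}\label{barrier}
A cone in $\R^n$ is the barrier cone of a nonempty closed convex set without flat asymptotes if and only if it has countably many faces.
\end{corollary}

\begin{proof}
Translating $W$ and adding a closed ball to it preserves both its barrier cone and the closedness of its linear images. We may thus restrict to sets with $0$ in their interior. By the bipolar theorem, those with barrier cone $P$ are the sets $W=\{\sigma_K\le1\}$, where $K$ is a generator of $P$. By Theorem~\ref{main} and Lemma~\ref{generated}, it suffices to show that $K$ is universal if and only if all linear images of $W$ are closed.

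Assume that these images are closed, and let $b=Ax$ with $x\in P$. Put $Tv=(\scl xv,\Pi_{\ker A}v)$. Since $\ran A^*=(\ker A)^\perp$,
\[
\{\scl by,\ A^*y\in W\}=\{t\in\R,\ (t,0)\in T(W)\}.
\]
This set is closed, so \eqref{sup} is attained.

Conversely, let $K$ be universal, $T$ linear and $p\in\overline{T(W)}\setminus\{0\}$. As $0$ is interior to $T(W)$ in $\ran T$, the interval $I:=\{t,\ tp\in T(W)\}$ contains $[0,1)$. Let $V:=T^{-1}(\R p)$, and let $b\in V$ satisfy $Tv=\scl bv\,p$ on $V$. For $A=\Pi_V:\R^n\to V$, we have $I=\{\scl by,\ A^*y\in W\}$. If $I$ is bounded above, then $b\in A(P)$ by \eqref{bipolar}, and $I$ has a maximum by Lemma~\ref{criterion}. Whether or not $I$ is bounded above, it thus contains $1$, and $p\in T(W)$.
\end{proof}

\appendix
\section{Elementary facts about faces}\label{appendix}

The two lemmas below are standard. We include short proofs because our cones need not be closed.

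\begin{lemma}\label{ri}
Let $Q$ be a cone with $\ri Q\neq\emptyset$, and let $P$ be any cone.
\begin{itemize}
\item[(i)] If $x\in Q\setminus\ri Q$, some $w\in Q^\circ$ is orthogonal to $x$ but not to $Q$.
\item[(ii)] If $Q\subset P$, every face of $P$ that meets $\ri Q$ contains $Q$.
\item[(iii)] If $A(\Span Q)$ is closed, then $\ri A(Q)=A(\ri Q)$.
\item[(iv)] If all faces of $P$ have nonempty relative interior, these relative interiors partition $P$. If $P$ is finite-dimensional, all its faces are finitely exposed.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Separate $x$ from $\ri Q$ in the Hilbert space $\Span Q$.

(ii) If $x\in\ri Q$ and $q\in Q$, then $x=(x-tq)+tq$ with $x-tq\in Q$ for small $t>0$.

(iii) By the open mapping theorem, $U=A(\ri Q)$ is open in $A(\Span Q)$. It is convex, so it is the interior of $\overline U$, and $U\subset A(Q)\subset\overline U$.

(iv) By (i), each point lies in the relative interior of the smallest face containing it. Disjointness follows from (ii). If $F\subsetneq G$ are finite-dimensional faces, a point of $\ri F$ lies outside $\ri G$. By (i) and (ii), $F$ is then contained in an exposed face of $G$ of smaller dimension, and we iterate.
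\end{proof}

\begin{lemma}\label{generated}
A finite-dimensional cone is countably generated if and only if it has countably many faces. A countably generated cone has a generator if and only if it is finite-dimensional.
\end{lemma}

\begin{proof}
Let $P$ be finite-dimensional. If $P=\cone(D)$ with $D$ countable, each face $F$ equals $\cone(D\cap F)$. Its span is thus spanned by a finite subset of $D$, and this span determines $F$. Conversely, suppose there are countably many faces, and choose a countable dense subset $D_F$ of each. Then $\cone(D_F)\supset\ri F$, so $P=\cone(\bigcup_FD_F)$.

Now let $P=\cone\{a_n,\ n\ge1\}$, where we may assume $a_n\to0$. If $P$ is finite-dimensional, the convex hull of the compact set $\{0\}\cup\{a_n,\ n\ge1\}$ is a generator. Conversely, a generator $K$ is covered by the closed sets $E_n=\Span\{a_1,\dots,a_n\}$. By Baire's theorem, some $E_n$ contains a nonempty relatively open subset of $K$. By convexity, it contains $K$.
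\end{proof}

\end{document}
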